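\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Policy Evaluation with Heterogeneous Data:\\ A Short Proof and a Correction of the Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
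Chen, Song and Jordan (2022) evaluate a policy on data from latent sub-populations by fusing trajectory-wise $Q$ coefficients with a concave penalty. Their main theorem states that the oracle estimator is a local minimizer of the penalized objective, uniformly over a policy class, as either the number or the length of the trajectories diverges. We give a short, self-contained proof of a corrected form of this theorem, including the uniform convergence rate on which it rests. A correction is unavoidable: the two formulas given for the oracle define different estimators, and we show by example that the printed claim can fail for both. Under the original hypotheses, one oracle is a strict local minimizer whenever its own group centers are separated. The other attains the stated rate and has the oracle property, with no further condition, once the Bellman targets are held fixed in the loss. The proof uses one martingale inequality, a covering of the policy class, Pythagoras' theorem and convexity.
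\end{abstract}

\section{Introduction}\label{sec:intro}

Records of sequential decisions, such as the treatment histories kept by a hospital, often mix individuals who respond differently to the same policy. A single value function fitted to such data may describe none of them. \citet{CSJ}, hereafter CSJ, therefore give each of $N$ trajectories of length $T$ its own sieve coefficients and penalize all pairwise differences. They call the method Auto-Clustered Policy Evaluation (ACPE). Its central guarantee is an oracle property, their Theorem~2: with probability tending to one, the estimator that knows the true groups is a local minimizer of the ACPE objective. This rests on a uniform convergence rate, their Theorem~1, and it underlies their results on confidence intervals and optimal policies.

In this paper, we give a short route to both theorems. One obstacle must be stated first. CSJ describe the oracle by two formulas and treat them as equivalent. The first squares the Bellman moment of each trajectory and then sums over a group; we call its minimizer the \emph{restricted} oracle. The second sums and then squares, which gives the \emph{pooled} oracle. Their Theorem~1 is proved for the pooled oracle, but the proof of their Theorem~2 applies it to the restricted one. Proposition~\ref{prop:counter} shows that their Theorem~2 is false as printed, whichever oracle is meant, so we do not prove it verbatim.

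Our contributions are as follows. Theoretically, we prove CSJ's Theorem~1 in full, with the Euclidean norm of each group in place of the maximum norm. Under their hypotheses, we then prove that the restricted oracle is a strict local minimizer whenever it obeys the same bound, and more generally whenever its centers are separated. If the two oracles were equal, these two statements would be exactly their Theorem~2. Methodologically, we show that a standard fixed-point form of ACPE has the pooled oracle as a solution over their whole range of $N$, $T$ and tuning parameters.

Technically, three observations shorten the argument.
\begin{enumerate}[label=(\arabic*)]
\item The assumed growth of the sieve allows the design matrix to be controlled in the Frobenius norm. One elementary inequality for vector martingales then handles both the design and the noise. Matrix concentration and coordinatewise bounds are not needed.
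\item The restricted oracle is a least-squares fit. A single Pythagorean identity bounds both its error and every gradient that the penalty must dominate.
\item The loss is convex, so gradients are needed only at the oracle itself. No expansion has to be controlled over a neighborhood.
\end{enumerate}
The only results that we quote are the textbook properties \eqref{eq:sieve} of spline and wavelet bases.

\subsection{Related work}

We draw on three lines of research.

\textbf{Pairwise fusion.}
The oracle property for concave fusion in regression is due to \citet{MH} and, for vector coefficients, to \citet{MHZ}. CSJ follow their argument, which projects a nearby point onto the group-constant subspace and makes two comparisons, one of them by a mean value expansion. Later oracle results include \citet{MSQ} for heterogeneous reinforcement learning and \citet{XLZ} for censored data. The pairwise identity in our Lemma~\ref{lem:fusion} is not new. It appears in the proofs of Ma and Huang and of CSJ, and it is the dual certificate of convex clustering \citep{Panahi,STY}. We use it as the latter authors do, at a single point.

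\textbf{Sieve policy evaluation.}
The pooled oracle is the least-squares temporal difference estimator of \citet{BB}. \citet{Shi} developed its sieve theory when either $N$ or $T$ diverges, and CSJ import their matrix concentration lemmas. We borrow two short observations from that work, on the smoothness of $Q$ and the positivity of the expected design. Lemma~\ref{lem:azuma} follows the hyperbolic cosine method of \citet{Pinelis}. Reducing averages of a uniformly ergodic chain to martingales is also standard; see, for example, \citet{GO}.

\textbf{Bellman residuals and fixed points.}
The two oracles differ because of the double-sampling bias of squared Bellman residuals \citep{Baird,ASM}. The definition of a penalized temporal difference estimator as a fixed point is taken from \citet{KN}, who used an $\ell_1$ penalty.

All our statements about CSJ refer to the arXiv version. We have not examined the text of the journal version \citep{CSJ24} and make no claim about it.

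\subsection{Notation and organization}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $a\ll b$ for $a=o(b)$. The letter $C$ denotes a constant that may change between occurrences. It depends only on the constants in the assumptions, the discount factor, the dimension of the state and the number of actions.

Sections~\ref{sec:model} and~\ref{sec:est} define the model and the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:summary} discusses their scope. The appendices contain complete proofs.

\section{Statistical Framework}\label{sec:model}

The state space is $\calX=[0,1]^p$, the actions are $1,\dots,M$, and the discount factor is $\gamma\in[0,1)$. We observe transitions $(X_{i,t},A_{i,t},R_{i,t},X_{i,t+1})$ for $1\le i\le N$ and $0\le t<T$. A generic transition is written $(X,A,R,X')$.

\begin{assumption}[Data generation]\label{as:data}
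The trajectories are independent, and each follows a stationary Markov behavior policy. Given $X_{i,t}=x$, $A_{i,t}=a$ and the past, the next state has density $q_i(\cdot\mid x,a)$, and the noise $\eta=R_{i,t}-r_i(x,a)$ has mean zero and satisfies $\EE\exp(\eta^2/C)\le2$.
\end{assumption}

The class $\Pi$ consists of the softmax policies $\pi(a\mid x)\propto\exp(x^\top\alpha_a)$, with $\alpha_M=0$ and no bound on $\alpha_1,\dots,\alpha_{M-1}\in\RR^p$. The trajectories fall into groups $\calG_1,\dots,\calG_K$ of sizes $N_1,\dots,N_K$, on which we condition. Members of $\calG_k$ may have different laws, but they share their discounted value functions. That is, for every $i\in\calG_k$,
\begin{equation}\label{eq:bellman}
Q_k^\pi(x,a)=r_i(x,a)+\gamma\int V_k^\pi(y)\,q_i(y\mid x,a)\,dy,
\qquad V_k^\pi(x)=\sum_a\pi(a\mid x)Q_k^\pi(x,a).
\end{equation}

\begin{remark}
This is the setting of CSJ, with the conventions of their proofs made explicit. They ask for sub-Gaussian noise and use bounded rewards in their supplement. We read sub-Gaussianity conditionally on the past, which includes the bounded case.
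\end{remark}

\section{Estimation}\label{sec:est}

\subsection{Penalized policy evaluation}

Let $\Phi:\calX\to\RR^J$ be a normalized tensor-product B-spline or wavelet basis of degree or regularity greater than $\max(\kappa,1)$, where $\kappa$ is the smoothness in Assumption~\ref{as:smooth}. For all $v\in\RR^J$ and all $f$ in a fixed H\"older ball of order $\kappa$, such bases satisfy
\begin{equation}\label{eq:sieve}
\sup_x\norm{\Phi(x)}\le C\sqrt J,\qquad
\int(\Phi^\top v)^2\asymp\norm v^2,\qquad
\min_w\norm{f-\Phi^\top w}_\infty\le CJ^{-\kappa/p};
\end{equation}
see \citet{Huang} and \citet{CC}. Define the vectors
\[
Z=\big(\Phi(X)\one\{A=a\}\big)_{a\le M},\qquad U=\big(\Phi(X')\pi(a\mid X')\big)_{a\le M}
\]
in $\RR^{JM}$. Both have norm at most $C\sqrt J$. For a set $S$ of trajectories, let $\PP_S$ denote the average over its $|S|T$ transitions, and put
\[
\Sigma_S=\PP_S\,Z(Z-\gamma U)^\top,\qquad b_S=\PP_S\,ZR.
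\]
We write $i$ for $\{i\}$ and usually suppress $\pi$. After multiplication by $N^2$, the ACPE objective is
\begin{equation}\label{eq:acpe}
\calL(\beta)=\frac1{J^2}\sum_{i=1}^N\norm{b_i-\Sigma_i\beta^i}^2+P(\beta),
\qquad
P(\beta)=\sum_{i<j}\rho_\lambda\Big(\frac{\norm{\beta^i-\beta^j}}{\sqrt{JM}}\Big),
\end{equation}
where $\rho_\lambda$ is a concave penalty. We also consider the version whose Bellman targets are held fixed at $\bar\beta$:
\begin{equation}\label{eq:frozen}
\calL(\beta\mid\bar\beta)=\frac1{J^2}\sum_{i=1}^N\PP_i\big(R+\gamma U^\top\bar\beta^i-Z^\top\beta^i\big)^2+P(\beta).
\end{equation}
We call $\bar\beta$ a \emph{fixed point} if it is a strict local minimizer of $\calL(\cdot\mid\bar\beta)$. Neither criterion uses the groups or their number.

\subsection{The two oracle estimators}

The restricted and pooled oracles are, respectively,
\begin{equation}\label{eq:oracles}
\check\theta_k=\argmin_\theta\sum_{i\in\calG_k}\norm{b_i-\Sigma_i\theta}^2,
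\qquad
\tilde\theta_k=\argmin_\theta\Big\lVert\sum_{i\in\calG_k}(b_i-\Sigma_i\theta)\Big\rVert^2 .
\end{equation}
Set $\check\beta^i=\check\theta_k$ and $\tilde\beta^i=\tilde\theta_k$ for $i\in\calG_k$.

\begin{remark}
In the notation of CSJ's subsection on the oracle estimators, $\check\theta$ minimizes the norm of $G(\pi,(W\otimes I)\theta)$, where $W$ is the membership matrix. The expression that they display as equivalent is $(W\otimes I)^\top G(\pi,(W\otimes I)\theta)$, and it leads to $\tilde\theta$.
\end{remark}

\section{Theory}\label{sec:theory}

Let $N_{\min}$ and $N_{\max}$ be the extreme group sizes, and put $n=N_{\min}T$. Limits are taken as $n\to\infty$, so either factor may stay bounded.

\subsection{Properties of the oracle estimators}

The following conditions are Assumptions 2--5 of CSJ. Their constants do not depend on $i$.

\begin{assumption}\label{as:smooth}
The functions $r_i(\cdot,a)$ and $q_i(y\mid\cdot,a)$ lie in a fixed H\"older ball of order $\kappa$. In particular, they are uniformly bounded.
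\end{assumption}

\begin{assumption}\label{as:density}
The initial density $\nu_0$ and the limiting density $\mu$ of each state chain are bounded above and bounded away from zero.
\end{assumption}

\begin{assumption}\label{as:eigen}
Let $\bar U=\EE[U\mid X,A]$. For some $C_1>0$, all $i$ and all $\pi\in\Pi$, we have
$\EE\,\PP_i(ZZ^\top-\gamma^2\bar U\bar U^\top)\succeq C_1I$.
\end{assumption}

\begin{assumption}\label{as:ergodic}
Unless $T$ is bounded, the $t$-step kernel of each state chain satisfies $\norm{P^t(x,\cdot)-\mu}_{\rm TV}\le f(x)\tau^t$ for some $\tau\in(0,1)$ and some $f$ with $\int f\mu\le C$.
\end{assumption}

Since $|V_k^\pi|\le\norm{r_i}_\infty/(1-\gamma)$, equation \eqref{eq:bellman} and Assumption~\ref{as:smooth} place every $Q_k^\pi(\cdot,a)$ in one H\"older ball. By \eqref{eq:sieve}, there are true coefficients $\mathring\theta_k=(\mathring\theta_{k,a})_{a\le M}$ with
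\begin{equation}\label{eq:approx}
\sup_{x,a}|Q_k^\pi(x,a)-\Phi(x)^\top\mathring\theta_{k,a}|\le CJ^{-\kappa/p}.
\end{equation}

\begin{theorem}[Uniform convergence of the oracles]\label{thm:rate}
Suppose that Assumptions \ref{as:data}--\ref{as:ergodic} hold, $K\ll n$, $J\ll\sqrt n/\log n$ and $J^{-\kappa/p}\ll(N_{\max}T)^{-1/2}$. For large $n$, with probability at least $1-n^{-2}$, the following holds for all $\pi\in\Pi$ and $k\le K$. Both minimizers in \eqref{eq:oracles} are unique, and
\[
\norm{\tilde\theta_k-\mathring\theta_k}\le C_0\sqrt{\frac{J\log n}{n}},
\qquad
\norm{\check\theta_k-\mathring\theta_k}\le C_0\sqrt{\frac{J\log n}{T}},
\]
where $C_0$ is a constant. In particular,
\[
\sup_{\pi\in\Pi}\norm{\tilde\theta-\mathring\theta}_\infty\le\phi_{NT}:=C_0\frac{N_{\max}}{N_{\min}}\sqrt{\frac{J\log n}{n}} .
\]
\end{theorem}

The last display is Theorem~1 of CSJ.

\subsection{Properties of the feasible estimator}

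For $K\ge2$ centers $\theta=(\theta_1,\dots,\theta_K)$, define
\[
\gap(\theta)=(JM)^{-1/2}\min_{k\ne l}\norm{\theta_k-\theta_l},\qquad d_{NT}=\inf_{\pi\in\Pi}\gap(\mathring\theta).
\]

\begin{assumption}\label{as:penalty}
The penalty $\rho_\lambda$ is nondecreasing and concave on $[0,\infty)$, with $\rho_\lambda(0)=0$ and $\rho_\lambda'(0+)=\lambda$. It is constant on $[c\lambda,\infty)$ for a fixed $c>0$.
\end{assumption}

\begin{assumption}\label{as:signal}
We have $\lambda\gg\phi_{NT}$ and $d_{NT}\ge C_*\lambda$ for a constant $C_*>c$.
\end{assumption}

These are the remaining hypotheses of CSJ's Theorem~2. The inequality $C_*>c$ is implicit in their proof, which uses $d_{NT}-2\phi_{NT}>c\lambda$.

\begin{theorem}[Oracle property]\label{thm:main}
Suppose that the conditions of Theorem~\ref{thm:rate} and Assumptions \ref{as:penalty}--\ref{as:signal} hold. For large $n$, with probability at least $1-n^{-2}$, the following statements hold simultaneously for all $\pi\in\Pi$.
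\begin{enumerate}[label=(\roman*)]
\item The restricted oracle $\check\beta$ is a strict local minimizer of the ACPE objective \eqref{eq:acpe} whenever $\gap(\check\theta)>c\lambda$. Each of the following implies this inequality:
\[
\text{(a) }\norm{\check\theta-\mathring\theta}_\infty\le\phi_{NT};\qquad
\text{(b) }d_{NT}\gg\sqrt{(\log n)/T};\qquad
\text{(c) }N_{\min}=O(J).
\]
\item The pooled oracle $\tilde\beta$ is a fixed point of \eqref{eq:frozen}, and $\gap(\tilde\theta)>c\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (a) is the event on which CSJ's proof works, and which they obtain by identifying $\check\theta$ with $\tilde\theta$. Under (b) or (c), their conclusion holds as printed for $\check\beta$. This covers the whole regime of bounded $N$ and diverging $T$. If the $Q$ functions of different groups stay a fixed $L^2$ distance apart, then $d_{NT}\asymp J^{-1/2}$, and (b) reads $T\gg J\log n$.
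\end{remark}

The next result shows that the separation condition in (i) cannot be deleted, and that \eqref{eq:frozen} cannot be replaced by \eqref{eq:acpe} in (ii).

\begin{proposition}[Failure of the printed statement]\label{prop:counter}
Let $\rho_\lambda(t)=\lambda\int_0^t(1-s/(c\lambda))_+\,ds$ be the minimax concave penalty, and let $C_*>c$ be arbitrary. There are a fixed model and sequences $N,T,J,\lambda$ satisfying all the hypotheses of Theorem~\ref{thm:main} for which, with probability tending to one, neither $\check\beta$ nor $\tilde\beta$ is a local minimizer of \eqref{eq:acpe}.
\end{proposition}

\section{Summary}\label{sec:summary}

The oracle property reduces to two facts about a single point: its centers are separated, and the trajectory-wise gradients there are small. The second always holds, with high probability, under the hypotheses of CSJ. For the ACPE objective, the first can fail when there are many short trajectories, and holding the Bellman targets fixed restores it. Since the fixed point in Theorem~\ref{thm:main}(ii) equals the pooled oracle exactly, it inherits any limit theorem for that estimator, such as that of \citet{Shi}. We have not reproved those limit theorems. As in CSJ, the result is local, and it does not say which solution a given algorithm will find.

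\begin{thebibliography}{99}
\small
\bibitem[Antos et~al.(2008)]{ASM} Antos, A., C. Szepesv\'ari and R. Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning} 71, 89--129.
\bibitem[Baird(1995)]{Baird} Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. \emph{Proc. ICML}.
\bibitem[Bradtke and Barto(1996)]{BB} Bradtke, S. J. and A. G. Barto (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22, 33--57.
\bibitem[Chen, Song and Jordan(2022)]{CSJ} Chen, E. Y., R. Song and M. I. Jordan (2022). Reinforcement learning with heterogeneous data: Estimation and inference. arXiv:2202.00088.
\bibitem[Chen, Song and Jordan(2024)]{CSJ24} Chen, E. Y., R. Song and M. I. Jordan (2024). Reinforcement learning in latent heterogeneous environments. \emph{J. Amer. Statist. Assoc.} 119, 3113--3126.
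\bibitem[Chen and Christensen(2015)]{CC} Chen, X. and T. M. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 447--465.
\bibitem[Glynn and Ormoneit(2002)]{GO} Glynn, P. W. and D. Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56, 143--146.
\bibitem[Huang(1998)]{Huang} Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. \emph{Ann. Statist.} 26, 242--272.
\bibitem[Kolter and Ng(2009)]{KN} Kolter, J. Z. and A. Y. Ng (2009). Regularization and feature selection in least-squares temporal difference learning. \emph{Proc. ICML}.
\bibitem[Ma and Huang(2017)]{MH} Ma, S. and J. Huang (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.
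\bibitem[Ma et~al.(2016)]{MHZ} Ma, S., J. Huang and Z. Zhang (2016). Exploration of heterogeneous treatment effects via concave fusion. arXiv:1607.03717.
\bibitem[Miao et~al.(2025)]{MSQ} Miao, R., B. Shahbaba and A. Qu (2025). Reinforcement learning for individual optimal policy from heterogeneous data. arXiv:2505.09496.
\bibitem[Panahi et~al.(2017)]{Panahi} Panahi, A., D. Dubhashi, F. D. Johansson and C. Bhattacharyya (2017). Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. \emph{Proc. ICML}.
\bibitem[Pinelis(1994)]{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem[Shi et~al.(2020)]{Shi} Shi, C., S. Zhang, W. Lu and R. Song (2020). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. arXiv:2001.04515.
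\bibitem[Sun et~al.(2018)]{STY} Sun, D., K.-C. Toh and Y. Yuan (2018). Convex clustering: Model, theoretical guarantee and efficient algorithm. arXiv:1810.02677.
\bibitem[Xu et~al.(2026)]{XLZ} Xu, Z., D. Li and Z. Zheng (2026). Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389.
\end{thebibliography}

\appendix

\section{Proofs: Oracle Estimators}

For $S\subseteq\calG_k$, let $\zeta_S=b_S-\Sigma_S\mathring\theta_k$. Both theorems are deterministic consequences of the next proposition, which is proved in Appendix~\ref{app:conc}.

\begin{proposition}\label{prop:conc}
Under the conditions of Theorem~\ref{thm:rate}, for large $n$ and with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:conc}
\norm{\zeta_S}\le C\sqrt{\frac{J\log n}{|S|T}},
\qquad
\norm{\Sigma_S-\EE\Sigma_S}\le CJ\sqrt{\frac{\log n}{|S|T}}
\end{equation}
for every $\pi\in\Pi$ and every $S$ that is a group or a single trajectory.
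\end{proposition}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Work on the event \eqref{eq:conc}. The inequality $x^2-\gamma xy\ge(x^2-\gamma^2y^2)/2$ and Assumption~\ref{as:eigen} give
\[
v^\top(\EE\Sigma_i)v=\EE\,\PP_i\big[(v^\top Z)^2-\gamma(v^\top Z)(v^\top\bar U)\big]\ge\tfrac12C_1\norm v^2 .
\]
Since $J\sqrt{(\log n)/n}\to0$, it follows from \eqref{eq:conc} that, for large $n$,
\begin{equation}\label{eq:coercive}
\norm{\Sigma_{\calG_k}v}\ge\tfrac14C_1\norm v\qquad\text{for all }v.
\end{equation}
Hence both oracles are unique. The identity $\Sigma_{\calG_k}(\tilde\theta_k-\mathring\theta_k)=\zeta_{\calG_k}$ gives the first bound.

The vector $v=\check\theta_k-\mathring\theta_k$ minimizes $\sum_{i\in\calG_k}\norm{\zeta_i-\Sigma_iv}^2$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\sum_{i\in\calG_k}\norm{\Sigma_iv}^2+\sum_{i\in\calG_k}\norm{b_i-\Sigma_i\check\theta_k}^2
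=\sum_{i\in\calG_k}\norm{\zeta_i}^2\le CN_k\frac{J\log n}{T}.
\end{equation}
By Jensen's inequality, the first sum is at least $N_k\norm{\Sigma_{\calG_k}v}^2$. The second bound now follows from \eqref{eq:coercive}.
\end{proof}

\section{Proofs: Feasible Estimator}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event \eqref{eq:conc}, and put $\psi=\sqrt{(\log n)/n}$. Then $\psi\ll\lambda$ and $(\log n)/T\le N_k\psi^2$. Also $\norm{\Sigma_i}\le CJ$ always. By Lemma~\ref{lem:fusion} below, it suffices in each part to check that the centers are separated and that the gradients at the oracle satisfy
\begin{equation}\label{eq:grad}
\norm{g_i}\le CN_k\psi/\sqrt J\qquad(i\in\calG_k).
\end{equation}

(i) Take $\ell_i(\theta)=J^{-2}\norm{b_i-\Sigma_i\theta}^2$, so that $g_i=-2J^{-2}\Sigma_i^\top(b_i-\Sigma_i\check\theta_k)$. By \eqref{eq:pyth}, $\norm{b_i-\Sigma_i\check\theta_k}\le CN_k\sqrt J\,\psi$, which gives \eqref{eq:grad}.

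Under (a), $\gap(\check\theta)\ge d_{NT}-2\phi_{NT}$. Under (b), Theorem~\ref{thm:rate} gives $\gap(\check\theta)\ge d_{NT}-2C_0\sqrt{(\log n)/T}$. Both lower bounds are $(1-o(1))d_{NT}$, which exceeds $c\lambda$. Finally, (c) implies (b), because $d_{NT}\gg\sqrt{J(\log n)/(N_{\min}T)}$.

(ii) Take $\ell_i(\theta)=J^{-2}\PP_i(R+\gamma U^\top\tilde\theta_k-Z^\top\theta)^2$ for $i\in\calG_k$. The gradients at $\tilde\theta_k$ are
\[
g_i=-2J^{-2}(b_i-\Sigma_i\tilde\theta_k)=-2J^{-2}\big(\zeta_i-\Sigma_i(\tilde\theta_k-\mathring\theta_k)\big).
\]
They sum to zero over $\calG_k$, so $\tilde\theta_k$ minimizes $\sum_{i\in\calG_k}\ell_i$. It does so uniquely, because $\Sigma_{\calG_k}$ is invertible and hence the vectors $Z$ of the group span $\RR^{JM}$. By \eqref{eq:conc} and Theorem~\ref{thm:rate}, $\norm{g_i}\le CJ^{-2}(\sqrt{JN_k}+J^{3/2})\psi$, which gives \eqref{eq:grad}. Moreover, $\gap(\tilde\theta)\ge d_{NT}-2C_0\psi>c\lambda$.
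\end{proof}

\begin{lemma}\label{lem:fusion}
Let $\ell_1,\dots,\ell_N$ be convex and differentiable, and let $\theta_k$ be the unique minimizer of $\sum_{i\in\calG_k}\ell_i$. For $i\in\calG_k$, put $\beta^i=\theta_k$ and $g_i=\nabla\ell_i(\theta_k)$. Suppose that Assumption~\ref{as:penalty} holds, $\gap(\theta)>c\lambda$, and $\norm{g_i}<N_k\lambda/(4\sqrt{JM})$ for all $k$ and $i\in\calG_k$. Then $\beta$ is a strict local minimizer of $F(\beta)=\sum_i\ell_i(\beta^i)+P(\beta)$.
\end{lemma}

\begin{proof}
Perturb $\beta$ by a sufficiently small $h\ne0$. The penalty of a pair from different groups does not change. For a pair within a group, use $\rho_\lambda(t)\ge\lambda t/2$ for small $t\ge0$. Since $\sum_{i\in\calG_k}g_i=0$,
\[
\sum_{i\in\calG_k}g_i^\top h^i=\frac1{N_k}\sum_{i<j\text{ in }\calG_k}(g_i-g_j)^\top(h^i-h^j).
\]
Convexity of the $\ell_i$ therefore gives
\[
F(\beta+h)-F(\beta)\ge\sum_k\sum_{i<j\text{ in }\calG_k}
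\Big(\frac{\lambda}{2\sqrt{JM}}-\frac{\norm{g_i-g_j}}{N_k}\Big)\norm{h^i-h^j}.
\]
The right side is positive unless $h$ is constant on each group. In that case $P$ does not change, and the loss increases because each $\theta_k$ is a unique minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

This example is not used in the proofs of the theorems.

\begin{proof}
\textsc{Step I: the model.}
Take $p=M=T=1$, $K=2$, $N_1=N_2=n$, $\gamma=1/2$ and $\kappa=2$. Let $\Phi$ be $\sqrt J$ times the cubic B-spline basis with equally spaced knots, where $J=\lfloor n^{1/3}\rfloor$. The B-splines are nonnegative and sum to one, and at most four are nonzero at any point. Thus $J/4\le\norm{\Phi(x)}^2\le J$.

Fix a small $\delta>0$. In both groups, $X$ has density $\nu_0=\delta$ on $[0,\delta]$ and $\nu_0=1+\delta$ on $(\delta,1]$, and the next state is uniform and independent of the current one. In group~1, $R=0$. In group~2, $R=r(X)$ for a smooth nonzero $r\ge0$ supported in $[0,\delta]$. Then $Q_1=0$ and $Q_2=r+\int r>0$ everywhere.

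Since $\int1/\nu_0\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\textstyle(\int f)^2\le2\,\EE f(X)^2\qquad\text{for all }f\in L^2[0,1].
\end{equation}
Hence $\EE f(X)^2-\gamma^2(\int f)^2\ge(\delta/2)\int f^2$, which is Assumption~\ref{as:eigen} by \eqref{eq:sieve}. Set $\lambda=d_{NT}/C_*\asymp J^{-1/2}$, so that $\lambda\gg\phi_{NT}$. The other hypotheses are immediate.

\textsc{Step II: the restricted centers are too close.}
In this step, $C$ does not depend on $\delta$ or $r$. Clearly $\check\theta_1=0$. Put $D=\Phi(X)-\Phi(X')/2$. Then $\check\theta_2$ is the least-squares coefficient of $R$ on $D$ with weights $w=\norm{\Phi(X)}^2\in[J/4,J]$. A projection does not increase the weighted norm, so
\[
\textstyle\PP_{\calG_2}(D^\top\check\theta_2)^2\le4\,\PP_{\calG_2}R^2\longrightarrow4\delta\int r^2\quad\text{in probability}.
\]
For $f=\Phi^\top v$ and $\bar f=\int f$, apply \eqref{eq:cs} to $f-\bar f/2$ to obtain
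\[
\textstyle\EE(D^\top v)^2=\EE\big(f(X)-\bar f/2\big)^2+\frac14\big(\int f^2-\bar f^2\big)
\ge\frac14\int f^2-\frac18\bar f^2\ge\frac18\int f^2 .
\]
Also $\EE\norm{\PP_{\calG_2}DD^\top-\EE DD^\top}^2\le CJ^2/n\to0$. By \eqref{eq:sieve} and \eqref{eq:approx}, with probability tending to one,
\[
\textstyle\norm{\check\theta_2}^2\le C\delta\int r^2\le C\delta\int Q_2^2\le C\delta\norm{\mathring\theta_2-\mathring\theta_1}^2 .
\]
Furthermore, $\check\theta_2\ne0$ as soon as some reward is positive. Otherwise the normal equation in the direction $f\equiv1$ would read $\PP_{\calG_2}wR=0$. Choose $\delta$ so that $C\delta<(c/C_*)^2$. Together with Theorem~\ref{thm:main}(ii), this gives, with probability tending to one,
\[
0<\gap(\check\theta)<c\lambda<\gap(\tilde\theta).
\]

\textsc{Step III: conclusion.}
Restrict $\calL$ to vectors that are constant on each group. The loss is then a strictly convex quadratic whose only stationary point is $\check\theta$. At $\check\theta$ the penalty has a nonzero gradient, because $\rho_\lambda'>0$ on $(0,c\lambda)$. At $\tilde\theta\ne\check\theta$ the penalty is locally constant and the loss has a nonzero gradient. Neither point is a local minimizer.
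\end{proof}

\section{Concentration within a Group}\label{app:conc}

\subsection{Proof of Proposition~\ref{prop:conc}}

\begin{proof}
The growth conditions give $NT\le KN_{\max}T\le nJ^{2\kappa/p}\le n^C$. Fix $S\subseteq\calG_k$, drop the index $k$, and put $\omega=\sqrt{(\log n)/(|S|T)}$. Let
\[
\varepsilon^\pi=R+\gamma V^\pi(X')-Q^\pi(X,A)
\]
be the temporal difference error. By \eqref{eq:approx}, $\norm{\zeta_S-\PP_SZ\varepsilon^\pi}\le CJ^{1/2-\kappa/p}\le C\sqrt J\,\omega$. We may therefore replace $\zeta_S$ by $\PP_SZ\varepsilon^\pi$.

\textsc{Step I: finitely many policies.}
Apply Lemma~\ref{lem:cells} with $\delta=1/(NT)\le\omega$, and choose one policy $\pi'$ in each cell. List the transitions trajectory by trajectory, in time order. By Assumption~\ref{as:data} and \eqref{eq:bellman}, the vectors $Z\varepsilon^{\pi'}$ are martingale differences. Their norms are at most $C\sqrt J(1+|\eta|)$, so Lemma~\ref{lem:azuma} applies with $\sigma=C\sqrt J$. Lemma~\ref{lem:markov} applies to $Z(Z-\gamma U^{\pi'})^\top$, which has norm at most $CJ$, and to $\one_B(X')$, where $B$ is the exceptional set of the cell. Note that $\EE\,\PP_S\one_B(X')\le C\delta$, since the $q_i$ are bounded.

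There are at most $n^C$ choices of a cell and a set $S$. Take $u$ in both lemmas to be a large multiple of $\log n$. Then, with probability at least $1-n^{-2}$, every choice satisfies
\begin{equation}\label{eq:net}
\norm{\PP_SZ\varepsilon^{\pi'}}\le C\sqrt J\,\omega,\qquad
\norm{\Sigma_S^{\pi'}-\EE\Sigma_S^{\pi'}}\le CJ\omega,\qquad
\PP_S\one_B(X')\le C\omega .
\end{equation}

\textsc{Step II: all policies.}
Let $\pi$ lie in the cell of $\pi'$, and put $e=\delta+\one_B$. Then
\[
|V^\pi-V^{\pi'}|\le\norm{Q^\pi-Q^{\pi'}}_\infty+Ce.
\]
Inserting this in \eqref{eq:bellman} gives $(1-\gamma)\norm{Q^\pi-Q^{\pi'}}_\infty\le C\delta$. Consequently,
\[
\norm{Z(\varepsilon^\pi-\varepsilon^{\pi'})}\le C\sqrt J\,e(X'),\qquad
\norm{Z(U^\pi-U^{\pi'})^\top}\le CJ\,e(X').
\]
On the event \eqref{eq:net}, both $\PP_Se(X')$ and its expectation are at most $C\omega$. The first two bounds in \eqref{eq:net} thus pass from $\pi'$ to $\pi$.
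\end{proof}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:azuma}
Let $D_1,\dots,D_m$ be martingale differences in a Euclidean space, with $\EE[\exp(\norm{D_j}^2/\sigma^2)\mid\calF_{j-1}]\le2$. For every $u>0$,
\[
\textstyle\Pr\big(\norm{\sum_jD_j}\ge\sigma\sqrt{12mu}\big)\le2e^{-u}.
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$ and $H(y)=\cosh\norm y$. The eigenvalues of its Hessian are $\cosh\norm y$ and $\sinh\norm y/\norm y$, and both are at most $H(y)$. By Taylor's theorem,
\[
H(y+h)\le H(y)+\nabla H(y)^\top h+\tfrac12\norm h^2e^{\norm h}H(y).
\]
Put $y=s\sum_{l<j}D_l$ and $h=sD_j$, where $s>0$. The linear term has conditional mean zero, and $\frac12t^2e^{st}\le e^{s^2/2}e^{t^2}$. Each step therefore multiplies the expectation of $H$ by at most $1+2s^2e^{s^2/2}\le e^{3s^2}$. Markov's inequality gives $\Pr(\norm{\sum_jD_j}\ge z)\le2e^{3ms^2-sz}$. Choose $s=z/(6m)$.
\end{proof}

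\begin{lemma}\label{lem:markov}
Suppose that Assumptions \ref{as:data}--\ref{as:density} and \ref{as:ergodic} hold. Let $h(X,A,X')$ take values in the unit ball of a Euclidean space. For every set $S$ of trajectories and every $u>0$,
\[
\Pr\Big(\norm{\PP_Sh-\EE\,\PP_Sh}\ge C\sqrt{u/(|S|T)}\Big)\le2e^{-u}.
\]
\end{lemma}

\begin{proof}
Reveal the triples $(X,A,X')$ trajectory by trajectory, in time order. By Lemma~\ref{lem:azuma}, it suffices to bound the increments of the Doob martingale of $|S|T\,\PP_Sh$ by a constant. By independence, the increment at time $t$ of a trajectory involves only that trajectory. It equals
\[
\sum_{s=t}^{T-1}\big(\EE[h_s\mid\calF_t]-\EE[h_s\mid\calF_{t-1}]\big),
\]
where $h_s$ is the value of $h$ at time $s$ and $\calF_t$ is generated by the triples up to time $t$. Its norm is at most $2T$, which settles the case of bounded $T$. Otherwise, the bounds on $q_i$ and $\mu$ give $q_i\le C\mu$, so
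\[
\sup_x\norm{P^{t+1}(x,\cdot)-\mu}_{\rm TV}\le C\tau^t\int f\mu\le C\tau^t.
\]
Thus $\EE[h_s\mid\calF_t]$ lies within $C\tau^{s-t}$ of the stationary mean of $h$. By the tower property, so does $\EE[h_s\mid\calF_{t-1}]$. Summing over $s$ bounds the increment.
\end{proof}

The last lemma is needed only for uniformity over $\Pi$.

\begin{lemma}\label{lem:cells}
For $0<\delta\le1/2$, the class $\Pi$ can be split into at most $\delta^{-C}$ cells with the following property. Each cell has a set $B\subseteq\calX$ of volume at most $C\delta$ such that $|\pi(a\mid x)-\pi'(a\mid x)|\le C\delta$ for all $\pi,\pi'$ in the cell, all $a$ and all $x\notin B$.
\end{lemma}

\begin{proof}
Write $\pi(a\mid x)=(1+\sum_{b\ne a}e^{s_b})^{-1}$, where $s_b=x^\top w_{ab}$ and $w_{ab}=\alpha_b-\alpha_a$. The derivative of this expression in $s_b$ has modulus at most $e^{-|s_b|}$.

Fix a $\delta$-net, of size at most $\delta^{-C}$, of the ball of radius $\delta^{-2}$ in $\RR^p$. Project each $w_{ab}$ onto this ball, and round the result to a nearest net point $w_{ab}^\flat$. A cell consists of the policies with a given array $(w_{ab}^\flat)$. Let $B$ be the union of the slabs
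\[
\{x\in\calX:|x^\top w_{ab}^\flat|\le\delta^{-1}+\sqrt p\}
\]
over the pairs with $\norm{w_{ab}^\flat}\ge\delta^{-2}/2$. Each slab has volume at most $C\delta$.

Fix $x\notin B$, and replace the $w_{ab}$ by the $w_{ab}^\flat$ one at a time. If $\norm{w_{ab}}\le\delta^{-2}$, then $s_b$ moves by at most $\sqrt p\,\delta$. Otherwise, its old and new values have the same sign and modulus at least $1/\delta$, so the expression moves by at most $e^{-1/\delta}\le\delta$. Hence, for every policy in the cell, $\pi(a\mid x)$ is within $C\delta$ of one common value.
\end{proof}

\end{document}
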